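# A Multiscale Tracking Algorithm with Polylogarithmic Dependence on the Condition Number for Decentralized Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the communication complexity of decentralized convex optimization under bounded gradient dissimilarity. Let $\kappa$ be the condition number of the problem and $\chi$ that of the network. The worst-case number of communication rounds is known to be of order $\sqrt{\kappa\chi}$, even when the nodes can invert their Hessians. We show that $\sqrt\kappa$ can be replaced by the dissimilarity ratio $B$, which never exceeds $\sqrt\kappa$ and can stay bounded as $\kappa\to\infty$. The proposed algorithm sweeps the two parameters of a Newton tracking type update through all curvature scales and transmits only vectors. It converges to the exact solution and halves its error bound every $O(B\sqrt\chi\log^2\kappa)$ rounds. The local functions need only be smooth and convex, with a strongly convex average. An additive dissimilarity $G$ costs $O(\sqrt\chi\,(G/\delta)\log^2\kappa)$ further rounds to reach gradient norm $\delta$. Both terms are optimal among span methods up to the factor $\log^2\kappa$.

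## I. INTRODUCTION

We study the consensus optimization problem

$$x^*=\arg\min_{x\in\mathbb R^p}\ F(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

over a connected undirected network of $n\ge2$ nodes. The convex function $f_i$ is known only to node $i$. In one round, each node sends a vector to its neighbors. The goal is to solve (1) in as few rounds as possible.

First-order methods such as EXTRA [2] and gradient tracking [3] converge linearly. Their accelerated successors reach accuracy $\delta$ in $O(\sqrt{\kappa\chi}\log(1/\delta))$ rounds [4], [5]. Second-order methods try to do better with local curvature. ESOM [6] and the Newton tracking algorithm of Zhang, Ling and So [1] do so without transmitting matrices, but their guarantees are polynomial in $\kappa$. Faster guarantees are available when Hessian information is exchanged [7], [8]. With vector messages, the lower bounds of [4], [9] show that $\sqrt\kappa$ cannot be improved on the whole problem class.

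The established way around these lower bounds is Hessian similarity. If $\|\nabla^2f_i-\nabla^2F\|\le\eta$ and $\mu$ is the strong convexity constant, then $\sqrt\kappa$ improves to $1+\sqrt{\eta/\mu}$ [9]–[11]. This gives nothing when $\eta$ is comparable to the largest curvature, for example when one node has twice the curvature of another. For consistent linear systems, projection methods can instead exploit the angles between the local row spaces [12].

Another common measure of heterogeneity is bounded gradient dissimilarity [13]–[16]:

$$\frac1n\sum_{i=1}^n|\nabla f_i(x)|^2\le G_0^2+B_0^2|\nabla F(x)|^2\quad\text{for all }x. \tag{2}$$

In these works, (2) controls the drift caused by local updates, and the round bounds remain polynomial in the smoothness constant.

We prove that a condition weaker than (2) removes this polynomial dependence altogether. The condition, Assumption 3 below, has parameters $(G,B)$ and permits arbitrarily different local minimizers even when $G=0$. Under it, the proposed algorithm reaches gradient norm $\delta$ in

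$$O\!\left(\sqrt\chi\,\log^2(2\kappa)\left[B\log\frac{2r_0}{\delta}+\frac G\delta\right]\right) \tag{3}$$

rounds, where $r_0$ measures the initial error. Every problem satisfies the condition with $(G,B)=(0,\sqrt\kappa)$. So (3) recovers the optimal worst-case bound up to logarithms, and improves it whenever $B\ll\sqrt\kappa/\log^2\kappa$. We also prove lower bounds matching both terms. To our knowledge, this is the first guarantee under (2) that is polylogarithmic in $\kappa$.

**Notations.** We write $|\cdot|$ for the Euclidean norm. Stacked vectors $\mathbf x=[x_1;\dots;x_n]$ carry the inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i x_i^Ty_i$ and its norm $\|\cdot\|$. For a matrix, $\|\cdot\|$ is the spectral norm. The consensus subspace is $\mathcal C=\{\mathbf x:x_1=\dots=x_n\}$, the projector onto it is $\Pi$, and $\Pi^\perp=\mathbf I-\Pi$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

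## II. PROBLEM FORMULATION AND ALGORITHM DEVELOPMENT

### A. Problem Formulation

**Assumption 1.** The mixing matrix $W$ is symmetric and doubly stochastic, its off-diagonal entries vanish outside the edges, and $1$ is a simple eigenvalue of $W$.

Let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue of $I_n-W$. We use Chebyshev acceleration as in [4]. There is a polynomial $P$ of degree at most $\lceil\sqrt\chi\rceil$ with $P(0)=1$ and $|P|\le1/3$ at the nonzero eigenvalues of $I_n-W$. Hence $\mathbf M=\frac34\big(I_n-P(I_n-W)\big)\otimes I_p$ satisfies

$$\tfrac12\Pi^\perp\preceq\mathbf M\preceq\Pi^\perp, \tag{4}$$

and one product with $\mathbf M$ takes at most $\lceil\sqrt\chi\rceil$ rounds.

**Assumption 2.** Each $f_i$ is convex with $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

**Assumption 3.** There are $G\ge0$ and $B\ge1$ such that, for all $x$,

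$$\Big(\frac1n\sum_{i=1}^n|\nabla f_i(x)-\nabla f_i(x^*)|^2\Big)^{1/2}\le G+B|\nabla F(x)|. \tag{5}$$

By the triangle inequality, (2) with $B_0\ge1$ implies (5) with $(G,B)=(2G_0,B_0)$. Unlike (2), condition (5) does not restrict the size of the gradients $\nabla f_i(x^*)$.

Define $f(\mathbf x)=\frac1n\sum_if_i(x_i)$. In our inner product, $\nabla f(\mathbf x)=[\nabla f_1(x_1);\dots;\nabla f_n(x_n)]$. Problem (1) asks for the minimizer $\mathbf x^*$ of $f$ over $\mathcal C$, and its multiplier is $\mathbf s^*=\nabla f(\mathbf x^*)\in\mathcal C^\perp$. We measure accuracy by

$$\mathcal R(\mathbf x)=\Big(\frac1n\sum_{i=1}^n|\nabla F(x_i)|^2\Big)^{1/2}\ \ge\ \mu\|\mathbf x-\mathbf x^*\|.$$

The next proposition gives several cases in which $G=0$.

**Proposition 1.** *Under Assumption 2, condition (5) holds with $G=0$ in each of the following cases.*

*(i) Always, with $B=\sqrt\kappa$.*

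*(ii) The $f_i$ are twice continuously differentiable and $\frac1n\sum_i(\nabla^2f_i(x))^2\preceq B^2(\nabla^2F(x))^2$ for all $x$. In particular, $B=\sqrt n$ is valid if the local Hessians commute at each point, whatever their eigenvalues.*

*(iii) Each $f_i(x)=\frac\rho2|x|^2+\sum_{k\in I_i}\ell_k(o_k^Tx)$, with $\rho\ge0$, disjoint index sets $I_i$ and differentiable convex losses $\ell_k$, and $B=\sqrt n\max_i\|O_i\|/\sigma$. Here $O_i$ has rows $o_k^T$ for $k\in I_i$, and $\sigma$ is the least singular value over all matrices formed by linearly independent feature vectors.*

*Proof.* Put $d=x-x^*$ and $g_i=\nabla f_i(x)-\nabla f_i(x^*)$. The average of the $g_i$ is $\nabla F(x)$.

(i) Co-coercivity gives $|g_i|^2\le Lg_i^Td$. Average over $i$ and use $\mu|d|\le|\nabla F(x)|$.

(ii) The map $\nabla F$ is a $C^1$ diffeomorphism. By hypothesis, the map $u\mapsto[\nabla f_i((\nabla F)^{-1}(u))]_{i=1}^n$ has derivative of norm at most $B$ from $|\cdot|$ to $\|\cdot\|$. Compare its values at $u=\nabla F(x)$ and $u=0$. For commuting Hessians, use $\sum_i\lambda_i^2\le(\sum_i\lambda_i)^2$ for $\lambda_i\ge0$.

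(iii) Write $g_i=\rho d+O_i^Tt_{I_i}$, where $t_k=\ell_k'(o_k^Tx)-\ell_k'(o_k^Tx^*)$, and set $\gamma=\sum_kt_ko_k$. A nonzero $t_k$ has the same strict sign as $o_k^Td$.

Consider all $t'$ with $\sum_kt'_ko_k=\gamma$ such that each $t'_k$ is zero or has the strict sign of $t_k$. They form a polyhedron containing $t$. It is bounded, because $\sum_k|t'_k||o_k^Td|=\gamma^Td$ on it. Each vertex is supported on linearly independent features, so it has norm at most $|\gamma|/\sigma$. By convexity, $|t|\le|\gamma|/\sigma$.

It follows that $\frac1n\sum_i|O_i^Tt_{I_i}|^2\le B^2|\gamma/n|^2$. Adding $\rho d$ to every vector leaves their variance unchanged. It does not decrease the norm of their mean, since $\gamma^Td\ge0$. Hence the inequality persists. ∎

Case (iii) contains the logistic regression problem of [1]. The bound depends only on the features, through the scaled-projection constant of Stewart [17]. For fixed data, (3) thus grows polylogarithmically in $1/\rho$, whereas $\sqrt\kappa$ grows like $\rho^{-1/2}$. The constant $1/\sigma$ can be very large, in which case (i) is the better bound.

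### B. Algorithm Development

The state is a pair $(\mathbf x,\mathbf s)$, where $\mathbf s\in\mathcal C^\perp$ tracks $\mathbf s^*$. One *sweep*, with an integer parameter $J\ge1$ and a real parameter $T$, visits the scales

$$a_j=2^{j-J}L,\qquad b_j=T^2a_j,\qquad j=0,\dots,J.$$

Set $\mathbf c_0=\mathbf y_{-1}=\mathbf x$. At scale $j$, define

$$\phi_j(\mathbf y)=f(\mathbf y)+\frac{a_j}2\|\mathbf y-\mathbf c_j\|^2,\qquad \Phi_j(\mathbf y)=\phi_j(\mathbf y)-\langle\mathbf s,\mathbf y\rangle+\frac{b_j}2\langle\mathbf y,\mathbf M\mathbf y\rangle. \tag{6}$$

A *run* consists of $\lceil4T\rceil$ steps of FISTA [18] on $\Phi_j$. With $\mathbf u^0=\mathbf z^1$ equal to the starting point and $\theta_1=1$, these steps are

$$\mathbf u^k=\arg\min_{\mathbf u}\ \phi_j(\mathbf u)+\langle b_j\mathbf M\mathbf z^k-\mathbf s,\mathbf u\rangle+\frac{b_j}2\|\mathbf u-\mathbf z^k\|^2, \tag{7}$$

$$\theta_{k+1}=\frac{1+\sqrt{1+4\theta_k^2}}2,\qquad \mathbf z^{k+1}=\mathbf u^k+\frac{\theta_k-1}{\theta_{k+1}}(\mathbf u^k-\mathbf u^{k-1}).$$

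After one product with $\mathbf M$, problem (7) separates over the nodes.

Starting from $\mathbf y_{j-1}$, perform three consecutive runs if $j<J$, and $\lceil2\log_2T\rceil$ consecutive runs if $j=J$. Call the result $\mathbf y_j$, and move the anchor to

$$\mathbf c_{j+1}=\tfrac12(\mathbf c_j+\mathbf y_j). \tag{8}$$

The sweep returns

$$\mathbf x^+=\mathbf y_J,\qquad \mathbf s^+=\mathbf s-b_J\mathbf M\mathbf y_J\in\mathcal C^\perp. \tag{9}$$

The *multiscale tracking algorithm* repeats sweeps from $\mathbf x^0=\mathbf s^0=\mathbf 0$. Each node stores a constant number of vectors.

The design has a short explanation. Since $b_j/a_j=T^2$, a run takes $O(T)$ steps regardless of $\kappa$. A multiplier error $e$ displaces the minimizer of $\Phi_j$ by about $e/(Ta_j)$. Anchoring at this displaced point perturbs the gradient by about $e/T$, at every scale. The sweep therefore ends with a global gradient of about $Je/T$. Assumption 3 converts this into a multiplier error of about $G+BJe/T$, which is a contraction for $G=0$ once $T$ is a large multiple of $BJ$.

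## III. CONNECTIONS WITH EXISTING APPROACHES

### A. Connection with Newton Tracking

For quadratic $f_i$, update (7) is the regularized local Newton step

$$\mathbf u^k=\mathbf z^k-\big(\nabla^2f+(a_j+b_j)\mathbf I\big)^{-1}\big[\nabla f(\mathbf z^k)+a_j(\mathbf z^k-\mathbf c_j)-\mathbf s+b_j\mathbf M\mathbf z^k\big].$$

Apart from the anchor term, this is the primal update in the primal-dual form of Newton tracking [1]. The regularization is $\epsilon=a_j+b_j$, the penalty is $\alpha=b_j$, and $\mathbf M$ replaces the graph Laplacian. Likewise, (9) is its dual update.

The analysis in [1] fixes $\epsilon>4L^2/\mu$ and yields a contraction factor no better than $1-O(\kappa^{-2})$. Here $\epsilon$ and $\alpha$ pass through the whole range of curvatures in every sweep.

### B. Connection with Regularization and Splitting Methods

Each problem (6) is a subproblem of Rockafellar's proximal method of multipliers [19]. Increasing penalties were used for decentralized optimization in [20].

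The anchor rule (8) is the recursive regularization of Allen-Zhu [21], developed further by Lan, Ouyang and Zhang [22], which was designed to find points with small gradient. The new observation is that a penalty growing in proportion to the regularization makes all scales equally cheap, and that (5) turns the resulting small gradient into an improved multiplier.

Geometric parameter cycles also give logarithmic dependence on $\kappa$ in the classical alternating direction method for two commuting matrices [23]. Our analysis needs neither commutativity nor linearity.

**Remark 1.** Bound (3) and the similarity bounds are incomparable. Similarity gives $B^2\le1+\eta^2/\mu^2$ through Proposition 1(ii), which does not recover the rate $\sqrt{\eta/\mu}$. Conversely, two commuting Hessians can have $\eta=\Omega(L)$ while $B\le\sqrt2$.

## IV. CONVERGENCE ANALYSIS

We begin with the accuracy of the inner solver.

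**Lemma 1.** *One run reduces the distance to the minimizer $\mathbf y_j^*$ of $\Phi_j$ by a factor of at least two.*

*Proof.* The last two terms of $\Phi_j$ are convex with $b_j$-Lipschitz gradient. By [18, Theorem 4.4],

$$\Phi_j(\mathbf u^k)-\Phi_j(\mathbf y_j^*)\le\frac{2b_j\|\mathbf u^0-\mathbf y_j^*\|^2}{(k+1)^2}.$$

The left side is at least $\frac{a_j}2\|\mathbf u^k-\mathbf y_j^*\|^2$. The claim follows for $k\ge4T$. ∎

The next lemma bounds the effect of using a wrong multiplier. Its first estimate does not involve smoothness.

**Lemma 2.** *Let $\phi$ be differentiable and $a$-strongly convex, with minimizer $\mathbf w$ over $\mathcal C$. Let $\mathbf s\in\mathcal C^\perp$, $e=\|\mathbf s-\nabla\phi(\mathbf w)\|$ and $b=T^2a$. Let $\mathbf y^*$ minimize $\phi(\mathbf y)-\langle\mathbf s,\mathbf y\rangle+\frac b2\langle\mathbf y,\mathbf M\mathbf y\rangle$. Then*

$$a\|\mathbf y^*-\mathbf w\|\le\frac e{\sqrt2\,T}. \tag{10}$$

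*If in addition $\nabla\phi$ is $2a$-Lipschitz, then*

$$\|\mathbf s-b\mathbf M\mathbf y^*-\nabla\phi(\mathbf w)\|\le\frac eT. \tag{11}$$

*Proof.* The optimality conditions give $\nabla\phi(\mathbf w)\in\mathcal C^\perp$ and

$$\mathbf h:=\nabla\phi(\mathbf y^*)-\nabla\phi(\mathbf w)=\mathbf s-\nabla\phi(\mathbf w)-b\mathbf M\mathbf y^*\in\mathcal C^\perp.$$

With $\mathbf v=\Pi^\perp\mathbf y^*$, inequality (4) yields

$$\langle\mathbf h,\mathbf y^*-\mathbf w\rangle=\langle\mathbf h,\mathbf v\rangle\le e\|\mathbf v\|-\frac b2\|\mathbf v\|^2\le\frac{e^2}{2b}.$$

Strong convexity bounds the left side below by $a\|\mathbf y^*-\mathbf w\|^2$, which gives (10). In the Lipschitz case, co-coercivity bounds it below by $\|\mathbf h\|^2/(2a)$, which gives (11). ∎

The third lemma controls how the constrained minimizer moves when an anchor is added. It is the usual firm nonexpansiveness of a proximal map.

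**Lemma 3.** *Let $\phi$ be convex and differentiable, with a minimizer $\mathbf w$ over $\mathcal C$. For $a>0$ and any $\mathbf y$, let $\mathbf w^+$ minimize $\phi+\frac a2\|\cdot-\mathbf y\|^2$ over $\mathcal C$. Then*

$$\|\mathbf w^+-\mathbf y\|\le\|\mathbf w-\mathbf y\|,\qquad\|2\mathbf w^+-\mathbf w-\mathbf y\|\le\|\mathbf w-\mathbf y\|. \tag{12}$$

*Proof.* Put $\mathbf p=\mathbf w^+-\mathbf w\in\mathcal C$ and $\mathbf q=\mathbf y-\mathbf w$. The two optimality conditions give

$$a\langle\mathbf q-\mathbf p,\mathbf p\rangle=\langle\nabla\phi(\mathbf w^+)-\nabla\phi(\mathbf w),\mathbf p\rangle\ge0.$$

Therefore $\|t\mathbf p-\mathbf q\|^2\le\|\mathbf q\|^2+(t^2-2t)\|\mathbf p\|^2$ for $t\ge0$. Take $t=1$ and $t=2$. ∎

We can now analyze one sweep. Strong convexity of $F$ is not needed for this.

**Theorem 1.** *Let the $f_i$ be convex with $L$-Lipschitz gradients, let $x^*$ be a minimizer of $F$, and let Assumptions 1 and 3 hold. Fix $r>0$, and set $S=B+G/r$ and $\tau=r/(4(J+1))$. Suppose that $\mathbf s\in\mathcal C^\perp$ and*

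$$T\ge30(J+1)S,\qquad\|\mathbf s-\mathbf s^*\|\le4Sr,\qquad a_0\|\mathbf x-\mathbf x^*\|\le\tau. \tag{13}$$

*Then the sweep takes $O(\sqrt\chi\,T(J+\log T))$ rounds, and*

$$\mathcal R(\mathbf x^+)\le r,\qquad\|\mathbf s^+-\mathbf s^*\|\le2Sr. \tag{14}$$

*Proof.* The round count follows from the description of the sweep. For the analysis, let $\mathbf w_j$ be the minimizer of $\phi_j$ over $\mathcal C$, and let $w_j$ be its common block. Define

$$\mathbf d_j=a_j(\mathbf w_j-\mathbf c_j),\qquad\mathbf s_j^*=\nabla\phi_j(\mathbf w_j)=\nabla f(\mathbf w_j)+\mathbf d_j\in\mathcal C^\perp.$$

We prove by induction that, for $j=0,\dots,J$,

$$\|\mathbf d_j\|\le(j+1)\tau,\qquad a_j\|\mathbf y_{j-1}-\mathbf w_j\|\le2\tau. \tag{15}$$

For $j=0$, apply Lemma 3 with $\phi=f$ and $\mathbf y=\mathbf x$. It gives $a_0\|\mathbf w_0-\mathbf x\|\le a_0\|\mathbf x^*-\mathbf x\|\le\tau$, which implies both inequalities. Now assume (15) for some $j\le J$.

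**Step 1: the multiplier is accurate at scale $j$.** Since $\Pi\nabla f(\mathbf w_j)=-\Pi\mathbf d_j$, we have

$$|\nabla F(w_j)|\le\|\mathbf d_j\|\le r/4. \tag{16}$$

Assumption 3, applied at $w_j$, gives

$$\|\mathbf s_j^*-\mathbf s^*\|\le\|\nabla f(\mathbf w_j)-\mathbf s^*\|+\|\mathbf d_j\|\le G+(B+1)\frac r4\le Sr. \tag{17}$$

Together with (13), this shows $\|\mathbf s-\mathbf s_j^*\|\le5Sr$.

**Step 2: the computed point is close to $\mathbf w_j$.** By (10),

$$a_j\|\mathbf y_j^*-\mathbf w_j\|\le\frac{5Sr}{\sqrt2\,T}\le\frac\tau2.$$

By (15), the starting point then satisfies

$$a_j\|\mathbf y_{j-1}-\mathbf y_j^*\|\le\frac{5\tau}2. \tag{18}$$

At least three runs are performed, so Lemma 1 gives $a_j\|\mathbf y_j-\mathbf y_j^*\|\le5\tau/16$. Hence

$$a_j\|\mathbf y_j-\mathbf w_j\|\le\tau. \tag{19}$$

**Step 3: the induction advances.** Let $j<J$. By (8), the function $\phi_{j+1}$ differs from $\phi_j+\frac{a_j}2\|\cdot-\mathbf y_j\|^2$ by a constant, so Lemma 3 applies to $\mathbf w_j$ and $\mathbf w_{j+1}$. Also by (8),

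$$\mathbf d_{j+1}=a_j(2\mathbf w_{j+1}-\mathbf c_j-\mathbf y_j)=\mathbf d_j+a_j(2\mathbf w_{j+1}-\mathbf w_j-\mathbf y_j).$$

From (12) and (19) we obtain $\|\mathbf d_{j+1}\|\le\|\mathbf d_j\|+\tau$ and $a_{j+1}\|\mathbf y_j-\mathbf w_{j+1}\|\le2\tau$. This proves (15) for $j+1$.

**Step 4: the output.** We have $a_J=L$, and $\nabla F$ is $L$-Lipschitz. By (16) and (19),

$$\mathcal R(\mathbf x^+)\le|\nabla F(w_J)|+L\|\mathbf y_J-\mathbf w_J\|\le r/4+\tau\le r.$$

At the last scale, the runs reduce the distance in (18) by a factor of at least $T^2$. Thus $b_J\|\mathbf y_J-\mathbf y_J^*\|\le5\tau/2$. Moreover, $\nabla\phi_J$ is $2a_J$-Lipschitz, so (11) applies. Combining these facts with (17) gives

$$\|\mathbf s^+-\mathbf s^*\|\le\frac{5\tau}2+\frac{5Sr}T+Sr\le2Sr,$$

where we used $\tau\le r/8$, $T\ge60$ and $S\ge1$. ∎

Chaining the sweeps gives the main result.

**Theorem 2.** *Let Assumptions 1–3 hold with $B\le\sqrt\kappa$, and let $r_0\ge\mu|x^*|+\|\mathbf s^*\|/B$ be positive. Let $J$ be the least positive integer with $2^J\ge8(J+1)\kappa$. Run sweep $k=0,1,\dots$ with*

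$$T_k=30(J+1)(B+G/r_k),\qquad r_k=2^{-k}r_0.$$

*Then $\mathcal R(\mathbf x^{k+1})\le r_k$ for every $k$. For $0<\delta\le r_0$ with $G\le\sqrt\kappa\,\delta$, the algorithm reaches $\mathcal R(\mathbf x)\le\delta$ within the number of rounds in (3).*

*In particular, if $G=0$, all sweeps are identical and do not depend on $r_0$. Each takes $O(B\sqrt\chi\log^2(2\kappa))$ rounds, and $\|\mathbf x^{k+1}-\mathbf x^*\|\le2^{-k}r_0/\mu$.*

*Proof.* We claim that, before sweep $k$,

$$\mu\|\mathbf x^k-\mathbf x^*\|\le2r_k,\qquad\|\mathbf s^k-\mathbf s^*\|\le4(G+Br_k).$$

This holds for $k=0$ by the choice of $r_0$. If it holds for $k$, then (13) holds with $r=r_k$, because $a_0\le\mu/(8(J+1))$. Theorem 1 gives

$$\mu\|\mathbf x^{k+1}-\mathbf x^*\|\le\mathcal R(\mathbf x^{k+1})\le r_k=2r_{k+1},\qquad\|\mathbf s^{k+1}-\mathbf s^*\|\le2(G+Br_k)\le4(G+Br_{k+1}).$$

This is the claim for $k+1$.

Stop at the first $k$ with $r_k\le\delta$. There are $O(\log(2r_0/\delta))$ sweeps, and the sum of $G/r_k$ over them is at most $4G/\delta$. Both $J$ and every $\log T_k$ are $O(\log(2\kappa))$. Summing the costs of the sweeps proves (3). ∎

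If $B$ or $G/\delta$ exceeds $\sqrt\kappa$, one can use $(G,B)=(0,\sqrt\kappa)$ instead, by Proposition 1(i). The algorithm needs only upper bounds on $G$ and $B$. Under (2), a single sweep suffices, even without strong convexity.

**Corollary 1.** *Let Assumption 1 hold, and let the $f_i$ be convex with $L$-Lipschitz gradients and satisfy (2) with $B_0\ge1$. Suppose that $F$ has a minimizer of norm at most $D$. Put $S=B_0+2G_0/\delta$. Then one sweep attains $\mathcal R(\mathbf x)\le\delta$ in*

$$O\big(\sqrt\chi\,S\log^2(2+S+LD/\delta)\big)$$

*rounds.*

*Proof.* Condition (2) at $x^*$ gives $\|\mathbf s^*\|\le G_0$. Apply Theorem 1 with $\mathbf x=\mathbf s=\mathbf 0$, $r=\delta$ and $T=30(J+1)S$, where $J$ is the least positive integer with $2^J\ge4(J+1)LD/\delta$. ∎

The exact local minimization in (7) can be avoided without increasing the order of the communication cost.

**Corollary 2.** *Theorem 2 also holds for a variant that uses only local gradients. In the range covered by (3), each node evaluates $O(\sqrt{\kappa J}+JT_k)$ gradients in sweep $k$, which is $\sqrt\kappa$ up to logarithmic factors.*

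*Proof.* The analysis uses the runs only through Lemma 1. We use accelerated gradient sliding [24], which has the following guarantee. Let $\psi_1,\psi_2$ be convex with gradient Lipschitz constants $L_1\le L_2$, and let $\mathbf y^*$ minimize their sum. From a starting point $\mathbf u^0$, the method attains objective gap $O(L_1\|\mathbf u^0-\mathbf y^*\|^2/N^2)$ with $N$ gradients of $\psi_1$ and $O(N\sqrt{L_2/L_1})$ gradients of $\psi_2$.

Take $\psi_1$ to be the penalty term of $\Phi_j$ and $\psi_2$ the remainder, with $L_1=b_j$ and $L_2=\max\{b_j,2L\}$. Then $N=O(T)$ halves the distance to the minimizer, using $O(T+\sqrt{L/a_j})$ local gradients. Sum over the runs and use $L/a_0=2^J\le16J\kappa$. ∎

## V. LOWER BOUNDS

We use a span model of the kind introduced in [4], [9]. In a *span method*, node $i$ holds a subspace $V_i\subset\mathbb R^p$, initially $\{0\}$. Between rounds, the node closes $V_i$ under the following operations:

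- the gradient $\nabla f_i$ and the proximal maps of $f_i$;
- multiplication by $\nabla^2f_i(x)$ and $(\nabla^2f_i(x)+\epsilon I)^{-1}$, for $x\in V_i$, whenever these exist.

In a round, the node adds the subspaces of its neighbors. Its output lies in $V_i$. Neither the number of local operations nor the number of transmitted vectors is restricted. Newton tracking and the proposed algorithm are span methods.

Consider a path with $n=3m$ nodes, and let $I_n-W$ be one third of its Laplacian, so that $\chi\le n^2$. Let $U_j=\operatorname{span}(e_1,\dots,e_j)$, and let $R_j$ change the signs of all coordinates after the $j$-th. The following lemma is the chain argument of [4], [9].

**Lemma 4.** *Suppose that, for each $j\ge1$, every $f_i$ is invariant under $R_j$, except on the left third of the path when $j$ is odd and on the right third when $j$ is even. After fewer than $(j-1)(m+1)$ rounds, every $V_i$ is contained in $U_j$.*

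*Proof.* If $f_i$ is invariant under $R_j$, all its local operations preserve the fixed space $U_j$ of $R_j$. Let $t_j$ be the first time at which some $V_i$ leaves $U_j$.

For $j\ge2$, only a node in the exceptional third for $j$ can cause this. Such a node preserves $U_{j-1}$, so it must first receive a vector outside $U_{j-1}$. These vectors are created only in the opposite third, which is $m+1$ edges away. Hence $t_j\ge t_{j-1}+m+1$, and $t_1\ge0$. ∎

**Theorem 3.** *On this path, the following hold for every span method and sufficiently large $p$.*

*(i) Let $6\le B\le\sqrt\kappa$ and $\delta\le r_0/100$. There is a quadratic instance satisfying Assumptions 2 and 3, with $G=0$ and $\mu|x^*|+\|\mathbf s^*\|/B=r_0$, on which attaining $\mathcal R(\mathbf x)\le\delta$ requires*

$$\Omega\Big(\sqrt\chi\,B\Big[\log\frac{r_0}\delta+\log\frac\kappa{B^2}\Big]\Big)\ \text{rounds}.$$

*(ii) Let $120\le G/\delta\le\sqrt\kappa$. There is an instance satisfying Assumptions 2 and 3 with $B=1$ on which attaining $\mathcal R(\mathbf x)\le\delta$ requires $\Omega(\sqrt\chi\,G/\delta)$ rounds.*

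*The instances also satisfy (2), with $(G_0,B_0)=(0,B)$ and $(G/2,1)$, respectively.*

*Proof.* For $q\in[1/2,1)$, define $A\in\mathbb R^{p\times p}$ by $(Ax)_1=x_1$ and $(Ax)_k=x_k-qx_{k-1}$ for $k\ge2$. In this proof, $x_k$ denotes a coordinate. The singular values of $A$ are at least $1-q$, and $Ax^*=e_1$ has the solution $x^*_k=q^{k-1}$. Multiplying all functions by a constant adjusts $r_0$ or $G$, so only their ratios to $\delta$ matter.

**Step 1: proof of (i).** Set

$$q=1-3/B,\qquad K=\kappa/B^2,\qquad\omega_k=\min\{q^{-2(k-1)},K\},\qquad\xi=Ax-e_1.$$

The left third holds $\frac32\sum_{k\text{ even}}\omega_k\xi_k^2$, the right third holds $\frac32\sum_{k\text{ odd}}\omega_k\xi_k^2$, and the middle third holds zero. Lemma 4 applies.

The function $F=\frac12\sum_k\omega_k\xi_k^2$ is strongly convex with $\mu=(1-q)^2$. The local smoothness constants are at most $6K\le\kappa\mu$. Put $y_k=\omega_k\xi_k$, so that $\nabla F=A^Ty$. Then

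$$\frac1n\sum_i|\nabla f_i(x)|^2\le6|y|^2\le\frac6{(1-q)^2}|\nabla F(x)|^2\le B^2|\nabla F(x)|^2.$$

In particular, $\mathbf s^*=\mathbf 0$, both dissimilarity conditions hold, and

$$r_0=\mu|x^*|\le(1-q)\sqrt{1-q^2}.$$

Now let $x\in U_j$ with $j<p$. Since $x_{j+1}=0$, we have $\sum_{k\le j+1}q^{j+1-k}\xi_k=-q^j$. Equivalently, $v^Ty=-q^j$, where $v_k=q^{j+1-k}/\omega_k$ for $k\le j+1$ and $v_k=0$ otherwise. The inequality $\omega_k^{-2}\le q^{4(k-1)}+K^{-2}$ gives

$$|v|^2\le\frac{q^{2j}+K^{-2}}{1-q^2}.$$

Therefore

$$|\nabla F(x)|\ge(1-q)\frac{q^j}{|v|}\ge\frac{r_0}2\min\{1,Kq^j\}.$$

Since $q^j\ge e^{-6j/B}$, this exceeds $\delta$ whenever $j<X:=\frac B6\log\frac{Kr_0}{2\delta}$. We have $X\ge3$. Lemma 4 with $j=\lceil X\rceil-1$ shows that at least $(m+1)X/3$ rounds are needed.

**Step 2: proof of (ii).** Set $q=1-30\delta/G$, $j=\lfloor G/(60\delta)\rfloor\ge2$ and $p\ge2j$. Let $D_{\rm o}x$ and $D_{\rm e}x$ list the differences $x_{k+1}-x_k$ for odd and even $k$, respectively. Expanding the square shows that, up to a constant,

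$$\tfrac12|Ax-e_1|^2=f_0(x)+\tfrac q2\big(|D_{\rm o}x|^2+|D_{\rm e}x|^2\big), \tag{20}$$

where

$$f_0(x)=\tfrac12(1-q)^2|x|^2+\tfrac q2(x_1-1/q)^2+\tfrac{q(1-q)}2x_p^2.$$

Let $t_0=(1-q)|x^*|$. Define $\psi(t)=t^2/2$ for $t\le t_0$ and $\psi(t)=t_0t-t_0^2/2$ otherwise. The left, middle and right thirds hold

$$f_0(x)+3q\psi(|D_{\rm o}x|),\qquad f_0(x),\qquad f_0(x)+3q\psi(|D_{\rm e}x|).$$

Lemma 4 again applies. We may take $\mu=(1-q)^2$, and the local smoothness constants are at most $7\le\kappa\mu$. Both $|D_{\rm o}x^*|$ and $|D_{\rm e}x^*|$ are at most $t_0$, so $x^*$ is the minimizer by (20).

The gradient of each $f_i-f_0$ has norm at most $3\sqrt2\,t_0\le5t_0$. Hence (2) holds with $(G_0,B_0)=(5t_0,1)$. We normalize so that $G=10t_0$, which gives $\delta=(1-q)t_0/3$.

Finally, $q^j\ge1-j(1-q)\ge1/2$. For $x\in U_j$, we have $|x-x^*|^2\ge q^{2j}|x^*|^2/2\ge|x^*|^2/8$, and therefore

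$$|\nabla F(x)|\ge\mu|x-x^*|\ge(1-q)t_0/\sqrt8>\delta.$$

By Lemma 4, at least $(j-1)(m+1)=\Omega(nG/\delta)$ rounds are needed. ∎

Theorem 3 shows that neither term of (3) can be improved by more than a factor $O(\log^2\kappa)$ within the span model. Part (i) also shows that, for the criterion $\mathcal R$, some logarithmic dependence on $\kappa$ is unavoidable even when $B$ is bounded.

## VI. CONCLUSIONS

Under bounded gradient dissimilarity, the communication complexity of decentralized convex optimization with span methods is $\sqrt\chi\,\min\{\sqrt\kappa,\ B+G/\delta\}$, up to logarithmic factors. Ill-conditioning alone therefore costs only polylogarithmically many rounds. The upper bound is attained by sweeping the regularization and penalty of a Newton tracking type update through all scales. It holds globally, for non-quadratic functions, with vector messages, and is compatible with a nearly optimal number of local gradient evaluations. The exact power of $\log\kappa$ remains open. The results are theoretical, and the constants have not been optimized.
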